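# Mirror Descent Cannot Follow the Proximal Leader: Tight Regret Bounds for Strongly Convex Losses in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With quadratic regularization and no constraints, mirror descent and follow-the-proximally-regularized-leader (FTRL-Proximal) play the same points. We show that in non-Euclidean geometry the two families do not even share the same order of regret. For Lipschitz losses that are strongly convex in the $\ell_p$ norm, $1<p<2$, FTRL-Proximal has regret $O(\log T)$ in every dimension. In high dimension, the best regret of mirror descent is $\Theta(T^{(2-p)/(4-p)})$. The lower bound holds for every sequence of convex regularizers fixed in advance. It also holds for every fixed mirror map with an arbitrary data-dependent, non-increasing learning rate. We determine the optimal order for every dimension and horizon.

For a general norm whose square is differentiable and strongly convex, the optimal regret of mirror descent over long horizons has order $d_{\rm BM}^2\log T$, where $d_{\rm BM}$ is the Banach–Mazur distance to Euclidean space. Thus no mirror map improves on the best quadratic one, beyond a factor depending on the convexity constant. Finally, dual averaging with regularizers fixed in advance has optimal regret $\Theta(T^{1/3})$, already in one dimension.

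**Keywords:** online convex optimization, mirror descent, follow-the-leader algorithms, strong convexity, regret lower bounds

## 1 Introduction

In online convex optimization, a learner chooses points $x_1,\dots,x_T$ from a convex set $\mathcal F\subset\mathbb R^n$. It sees the convex loss $f_t$ only after committing to $x_t$. Its performance against $w\in\mathcal F$ is measured by
$$\mathrm{Regret}(w)=\sum_{t=1}^T\big(f_t(x_t)-f_t(w)\big).$$

McMahan (2010) compared three families of algorithms for this problem. Each adds a convex regularizer $R_t$ on round $t$.

- **Mirror descent** takes a step from $x_t$, measuring distance by the Bregman divergence of $R_1+\dots+R_t$.
- **FTRL-Proximal** minimizes the linearized past losses plus the translated regularizers $R_s(x-x_s)$.
- **Dual averaging** does the same without translating the regularizers.

Theorem 4 of that paper expresses unconstrained FTRL-Proximal as mirror descent for general $R_t$. However, the divergence in the theorem is built from the translated functions, so it depends on all the points played so far. For quadratic $R_t$, translation does not change the divergence, and one obtains ordinary mirror descent. In the other direction, every mirror descent algorithm fits the general FTRL-Proximal scheme (McMahan, 2017).

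We ask whether the dependence on past points can also be removed for non-quadratic regularizers. We allow an entirely different mirror map, and ask only for regret of the same order. For losses constrained only through their gradients, some mirror map is always nearly optimal (Srebro et al., 2011). We show that this fails for strongly convex losses, and we determine by how much. Table 1 summarizes the results.

| Family | Euclidean norm | $\ell_p$ norm, $1<p<2$ |
|---|---|---|
| FTRL-Proximal | $\log T$ | $\log T$ |
| Mirror descent | $\log T$ | $T^{(2-p)/(4-p)}$ |
| Dual averaging | $T^{1/3}$ | $T^{1/3}$ |

*Table 1: Order of the best regret achievable within each family, as defined in Section 2, for Lipschitz strongly convex losses. Each entry is the worst case over the dimension. The logarithmic entries are known, and the others are proved here.*

**Strong convexity in earlier work.** Gradient descent has logarithmic regret in the Euclidean case (Hazan et al., 2007). Following the leader achieves this in any norm (Shalev-Shwartz and Kakade, 2008). Analyses of mirror descent need an additional assumption. They require strong convexity relative to the mirror map (Bartlett et al., 2007; Duchi et al., 2010), or a divergence bounded by a multiple of the squared norm (Ghadimi and Lan, 2012; Nedić and Lee, 2014). Juditsky and Nesterov (2014) avoid this assumption in stochastic optimization by restarting from new centers. Cutkosky and Orabona (2018) obtain $O(\log^2T)$ regret by centering at a running average.

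It is classical that a function can be both smooth and strongly convex, with comparable constants, only in a nearly Euclidean norm (Kwapień, 1972; see also Borwein et al., 2009). This explains why the usual proof for mirror descent fails. It does not bound the regret of any algorithm from below.

Existing lower bounds for these families concern other loss classes and restrict the regularizer. Levy and Duchi (2019) treat quadratic mirror maps. Orabona and Pál (2018) give examples with unbounded divergence. Johnson et al. (2025) treat fixed separable regularizers for FTRL. To our knowledge, no super-logarithmic lower bound for strongly convex losses was known to hold for all mirror maps.

**The argument.** Low regret forces the mirror map to be smooth at small scales, since the learner must follow small movements of the optimum. In a non-Euclidean norm, a smooth map has a direction of low curvature. Noise in that direction then produces regret. In the first step we use implicit updates as a tool for the *adversary*, who uses them to steer the learner without letting it touch the boundary.

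## 2 Algorithms and Regret Bounds

### 2.1 Losses and Updates

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and let $\mathcal F$ be its closed unit ball. We assume that $q(x)=\frac12\|x\|^2$ is differentiable and $\mu$-strongly convex with respect to $\|\cdot\|$. For $\ell_p$ with $1<p\le2$, this holds with $\mu=p-1$ (Ball et al., 1994).

A loss is *admissible* if, on $\mathcal F$, it is differentiable, $\mu$-strongly convex, and satisfies $\|\nabla f\|_*\le6$. The constant 6 is a convenient normalization. The *worst-case regret* of an algorithm is the supremum of $\mathrm{Regret}(w)$ over admissible sequences and $w\in\mathcal F$.

Write $g_t=\nabla f_t(x_t)$, and let a subscript $1{:}t$ denote a sum over rounds. The functions $R_t:\mathbb R^n\to\mathbb R$ are differentiable and convex, and $R_1$ is strictly convex. Put $h_t=R_{1:t}$ and
$$\mathcal B_{1:t}(y,x)=h_t(y)-h_t(x)-\nabla h_t(x)\cdot(y-x).$$
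Starting from $x_1=0$, the three updates are
$$
\begin{aligned}
\text{mirror descent:}\quad &x_{t+1}=\arg\min_{x\in\mathcal F}\ g_t\cdot x+\mathcal B_{1:t}(x,x_t),\\
\text{FTRL-Proximal:}\quad &x_{t+1}=\arg\min_{x\in\mathcal F}\ g_{1:t}\cdot x+\sum_{s\le t}R_s(x-x_s),\\
\text{dual averaging:}\quad &x_{t+1}=\arg\min_{x\in\mathcal F}\ g_{1:t}\cdot x+R_{1:t}(x).
\end{aligned}
$$

We call a mirror descent algorithm *standard* if it is of one of the following two kinds.

- **Scheduled.** The functions $R_1,\dots,R_T$ are arbitrary but fixed before play. They need not be multiples of one another.
- **Adaptive.** Here $R_t=\sigma_tR$, where $R$ is an arbitrary fixed mirror map. Each $\sigma_t\ge0$ is an arbitrary function of $f_1,\dots,f_t$, with $\sigma_1>0$. This covers every deterministic rule for choosing a non-increasing learning rate $1/\sigma_{1:t}$.

All choices may depend on the norm and on $T$. For dual averaging, the $R_t$ are fixed before play.

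### 2.2 Summary of Regret Bounds

The separation is simplest to state in high dimension.

**Corollary 1.** *Fix $1<p<2$, use the $\ell_p$ norm, and let $n\ge T$. FTRL-Proximal achieves regret $O_p(\log T)$. Every standard mirror descent algorithm has worst-case regret*
$$\Omega\big(T^{(2-p)/(4-p)}\big),$$
*and a scheduled algorithm attains this order.*

This follows from the next two theorems. Throughout, $c$ denotes a positive absolute constant whose value may change. We do not optimize constants.

**Theorem 2.** *Use the $\ell_p$ norm, $1<p<2$. For any $n,T\ge1$, let*
$$m=\min\{n,\;T^{p/(4-p)}\},\qquad \Lambda=m^{2/p-1}\log\frac{eT}{m^{4/p-1}}.$$
*Every standard mirror descent algorithm has worst-case regret at least $c\Lambda$. Some scheduled algorithm has worst-case regret $O_p(\Lambda)$.*

For a general norm, let $d_{\rm BM}$ be the least $d$ for which some Euclidean norm $|\cdot|$ satisfies $|x|\le\|x\|\le d|x|$ for all $x$. John's theorem gives $d_{\rm BM}^2\le n$.

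**Theorem 3.** *Use any norm as in Section 2.1. If $T\ge n^4$, every standard mirror descent algorithm has worst-case regret at least*
$$c\,d_{\rm BM}^2\log(eT).$$
*For every $T$, a quadratic mirror map achieves regret at most $18\mu^{-1}d_{\rm BM}^2\log(eT)$. FTRL-Proximal with $R_t=\mu q$ achieves regret at most $18\mu^{-2}\log(eT)$.*

The two upper bounds in Theorem 3 follow from known analyses, and are included for comparison. The lower bounds in Theorems 2 and 3 also hold for scheduled mirror descent with implicit updates, where $f_t(x)$ replaces $g_t\cdot x$.

The constant $c$ does not depend on $p$. We may therefore take $n=T$ and $p=1+1/\log T$, which gives a norm within a constant factor of $\ell_1$. FTRL-Proximal then has regret $O(\log^3T)$, while standard mirror descent has regret $\Omega(T^{1/3})$.

Origin-centered regularization loses a polynomial factor even on the line.

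**Theorem 4.** *For $\mathcal F=[-1,1]$, every dual averaging algorithm has worst-case regret at least $cT^{1/3}$. For any norm as in Section 2.1, dual averaging with $R_t=t^{-1/3}q$ has regret at most $75\mu^{-1}T^{1/3}$.*

This is consistent with the logarithmic bounds for regularized dual averaging (Xiao, 2010). Those bounds place the strong convexity in a known composite term that is not linearized.

### 2.3 Notation and Technical Background

Let $J=\nabla q$, so that $J(x)\cdot x=\|x\|^2$ and $\|J(x)\|_*=\|x\|$. For $v\ne0$, put $v^*=J(v)/\|v\|$.

For a convex function $h$, define the second difference
$$\Delta_vh(u)=h(u+v)+h(u-v)-2h(u).$$
Let $\mathrm{osc}_h(u,r)$ be the least $M$ for which some affine function $A$ satisfies $0\le h-A\le M$ on the ball $u+r\mathcal F$.

We need two standard facts. The first is a form of the logarithmic lower bound for quadratic losses (see Abernethy et al., 2008). The second is the usual mirror descent identity, read as a lower bound. Related uses appear in Gofer and Mansour (2016) and Lei and Zhou (2018).

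**Lemma 5.**

*A. Every algorithm has worst-case regret at least $\frac1{48}\log(eT)$.*

*B. Let $j\le k\le T$. If the mirror descent iterates $x_{j+1},\dots,x_k$ lie in the interior of $\mathcal F$, then for every $w$,*
$$\mathcal B_{1:j}(w,x_j)\le\sum_{s=j}^{k-1}g_s\cdot(x_s-w)+\mathcal B_{1:k}(w,x_k).$$

*Proof.* For A, draw $\theta$ uniformly from $[0,1]$, and let the $z_t$ be independent Bernoulli$(\theta)$ variables given $\theta$. Fix a unit vector $v$ and use the losses $f_t(x)=q(x-z_tv)$. Then
$$f_t(x_t)\ge\tfrac12(v^*\cdot x_t-z_t)^2,\qquad f_t(\theta v)=\tfrac12(\theta-z_t)^2.$$
The expected difference is at least $\frac12\mathbb E\,\mathrm{Var}(\theta\mid z_1,\dots,z_{t-1})=\frac1{12(t+1)}$. Summing over $t$ proves A.

For B, an interior step satisfies $\nabla h_s(x_{s+1})=\nabla h_s(x_s)-g_s$. Hence
$$\mathcal B_{1:s}(w,x_s)=g_s\cdot(x_s-w)+\mathcal B_{1:s}(w,x_{s+1})-\mathcal B_{1:s}(x_s,x_{s+1}).$$
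Drop the last term, use $\mathcal B_{1:s}\le\mathcal B_{1:s+1}$, and sum. ∎

## 3 Mirror Descent Falls Behind the Leader

We state three lemmas and derive the lower bounds of Theorems 2 and 3 from them. The lemmas are proved at the end of the section.

### 3.1 The Adversary

Fix a standard mirror descent algorithm. On round $s$, the adversary picks $g_s$ with $\|g_s\|_*\le4$ and presents
$$f_s(x)=g_s\cdot x+q(x-x_s).$$
This loss is admissible, and its gradient at $x_s$ is $g_s$. We call the resulting sequence a *run*. Since the algorithm is deterministic, the losses of any run could have been fixed before play.

The regret through round $j$ is
$$P_j(w)=\sum_{s\le j}\Big(g_s\cdot(x_s-w)-\tfrac12\|x_s-w\|^2\Big).$$
Let $V$ be the supremum of $P_T(w)$ over runs and $w\in\mathcal F$. The worst-case regret is at least $V$.

Fix a number $\Gamma\ge\max\{V,1\}$. Continuing a run with $g_s=J(x_s-w)$ adds only non-negative terms to $P_j(w)$. Therefore every run satisfies
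$$P_j(w)\le\Gamma\qquad\text{for all }j\le T\text{ and }w\in\mathcal F.\tag{1}$$

For $\|u\|\le\frac14$, call a run *calm at $u$* if
$$\sum_{s\le T}\|x_s-u\|^2\le200\Gamma
\qquad\text{and}\qquad
\sum_{s\le j}g_s\cdot(x_s-u)\ge-200\Gamma\quad\text{for all }j\le T.$$

**Lemma 6 (Low regret forces smoothness).** *Suppose $t\le T/4$, $r\le1/50$ and $tr^2\ge200\Gamma$. On every run that is calm at $u$,*
$$\mathrm{osc}_{h_t}(u,r)\le2000\,tr^2.$$

The second lemma is purely geometric.

**Lemma 7 (Smoothness leaves a flat direction).** *Define $(d,r)$ in either of the following ways.*

*(a) For the $\ell_p$ norm and an integer $1\le N\le n$, take $d^2=N^{2/p-1}$ and $r=N^{-1/p}/50$.*

*(b) For any norm, take $d=d_{\rm BM}$ and $r=1/(50n)$.*

*There is a random point $u$ with $\|u\|\le\frac14$ such that, for every differentiable convex $h$ and every $0<\rho\le r/5$,*
$$\mathbb E\min_{\|v\|=\rho}\Delta_vh(u)\le\frac{100\rho^2}{d^2r^2}\,\mathbb E\,\mathrm{osc}_h(u,r).$$

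In both cases $r\le1/50$ and $r\le1/d^2$.

We now describe the random runs that exploit a flat direction. Fix $u$ with $\|u\|\le\frac14$, and assign each round, in advance, one of two types.

- In a *quiet round*, $g_s=J(x_s-u)$.
- In a *$v$-round*, for a specified $v\ne0$,
$$g_s=J(x_s-u)+\gamma_s+\xi_sv^*.$$
Here $\xi_s$ is an independent uniform sign, and $\gamma_s$ is a subgradient at $x_s$ of the distance to the line $u+\mathbb Rv$.

In a $v$-round, let $D_s$ be the distance from $x_s$ to that line. This distance is a seminorm of $x_s-u$ that vanishes on $v$. Thus
$$\|\gamma_s\|_*\le1,\qquad\gamma_s\cdot v=0,\qquad\gamma_s\cdot(x_s-u)=D_s.$$
In particular $\|g_s\|_*\le4$. Put $Z_s=\xi_sv^*\cdot(x_s-u)$. In a quiet round, put $D_s=Z_s=0$.

With $Y_s=\|x_s-u\|^2+D_s$, every round satisfies
$$g_s\cdot(x_s-u)=Y_s+Z_s.$$
The $Z_s$ are martingale differences, and $Z_s^2\le Y_s$. Consequently,
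$$\tfrac12\,\mathbb E\sum_{s\le T}Y_s\le\mathbb E\,P_T(u)\le V\le\Gamma.\tag{2}$$
Markov's inequality gives $\sum_sY_s\le200\Gamma$ with probability at least $0.99$. Kolmogorov's maximal inequality gives $\max_j|Z_{1:j}|\le200\Gamma$ with probability at least $0.99$. So the run is calm at $u$ with probability at least $0.98$. The run in which all rounds are quiet is deterministic, and is therefore calm.

**Lemma 8 (A flat direction costs regret).** *Let $0<\rho=\|v\|\le\frac14$ and $W=\lceil(50/\rho)^2\rceil$. Suppose that on every run that is calm at $u$:*

*(i) $\Delta_vh_t(u)\le1$;*

*(ii) $\mathcal B_{1:t}(y,x)\le1$ whenever $x,y\in u+\rho\mathcal F$ and $\|x-y\|\le\rho^2$.*

*Then every window of $2W$ consecutive $v$-rounds within $\{1,\dots,t\}$ satisfies*
$$\mathbb E\sum_{s\in\text{window}}Y_s\ge\frac1{400}.$$

### 3.2 Proof of the Lower Bounds

**Theorem 9.** *There is an absolute constant $C_0\ge e$ with the following property. Take $(d,r)$ as in Lemma 7, and put $X=Tr^2/d^2$. If $d^2\ge C_0$ and $X\ge C_0$, then every standard mirror descent algorithm has*
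$$V\ge c\,d^2\log X.$$

*Proof.* Set $\Gamma=d^2\log X$. We may assume $V\le\Gamma$, since otherwise there is nothing to prove.

Let $\mathcal T$ be the set of powers of two in $[200\Gamma/r^2,\;T/4]$. The ratio of these endpoints is $X/(800\log X)$. Hence $|\mathcal T|\ge\log X$ when $C_0$ is large enough. For $t\in\mathcal T$, define
$$r_t^2=\frac{200\Gamma}{t},\qquad\rho_t^2=\frac{d^2}{10^6\,t}.$$
Then $r_t\le r$ and $\rho_t\le r_t/5$. We verify the conditions of Lemma 8 with $\rho=\rho_t$.

*Condition (ii).* Consider any $u$ and any run calm at $u$. By Lemma 6, there is an affine $A$ with $0\le h_t-A\le2000tr_t^2$ on $u+r_t\mathcal F$. Convexity then gives $\|\nabla(h_t-A)\|_*\le4000tr_t$ on $u+\frac12r_t\mathcal F$. For $x,y$ as in (ii),
$$\mathcal B_{1:t}(y,x)\le\big(\nabla h_t(y)-\nabla h_t(x)\big)\cdot(y-x)\le8000\,tr_t\rho_t^2\le d^2r\le1.$$

*Condition (i).* We find a single point $u$ such that, for at least half of the $t\in\mathcal T$, condition (i) holds with some fixed $v_t$ of norm $\rho_t$.

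Suppose first that the algorithm is scheduled. Then $h_t$ does not depend on the run. Applying Lemma 6 to the all-quiet run at $u$ gives $\mathrm{osc}_{h_t}(u,r)\le2000tr^2$ for every $\|u\|\le\frac14$. Let
$$\delta_t(u)=\min_{\|v\|=\rho_t}\Delta_vh_t(u).$$
Lemma 7 gives $\mathbb E\,\delta_t(u)\le1/5$. So some $u$ has $\sum_{t\in\mathcal T}\delta_t(u)\le|\mathcal T|/5$. At this point, $\delta_t(u)\le1$ for at least half of the $t$.

Suppose instead that the algorithm is adaptive. Now let
$$\delta_t(u)=2000\,tr^2\min_{\|v\|=\rho_t}\Delta_vR(u).$$
Lemma 7, applied to $R$, gives $\mathbb E\,\delta_t(u)\le\frac15\mathbb E\,\mathrm{osc}_R(u,r)$. So some $u$ has
$$\sum_{t\in\mathcal T}\delta_t(u)\le\frac{|\mathcal T|}5\,\mathrm{osc}_R(u,r).$$
The right side is positive because $R$ is strictly convex. For at least half of the $t$, we have $\delta_t(u)\le\mathrm{osc}_R(u,r)$. On every run calm at $u$, Lemma 6 gives
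$$\sigma_{1:t}\le\frac{2000\,tr^2}{\mathrm{osc}_R(u,r)}.$$
For those $t$, the minimizing vector $v_t$ therefore satisfies $\Delta_{v_t}h_t(u)=\sigma_{1:t}\Delta_{v_t}R(u)\le1$.

*The hard run.* For each $t$ selected above, make all rounds in $(t/2,t]$ into $v_t$-rounds. These blocks are disjoint. Make every other round quiet.

In block $t$, a window of Lemma 8 has length at most $5002/\rho_t^2=O(t/d^2)$. Since $d^2\ge C_0$, the block contains at least $c\,d^2$ disjoint windows. Lemma 8 and (2) give
$$V\ge\frac12\cdot\frac{|\mathcal T|}2\cdot\frac{c\,d^2}{400}.$$
As $|\mathcal T|\ge\log X$, the theorem follows. ∎

**Proof of the lower bound in Theorem 2.** Let $C_1=2500C_0$. If $m^{2/p-1}<2C_0C_1$, then $\Lambda=O(\log(eT))$, and Lemma 5A suffices.

Otherwise, take $N=\lfloor m/C_1\rfloor\ge m/(2C_1)$ in Lemma 7(a). Since $0<2/p-1<1$ and $4/p-1>1$,
$$d^2\ge\frac{m^{2/p-1}}{2C_1}\ge C_0,\qquad
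X=\frac{T}{2500N^{4/p-1}}\ge\frac{C_0T}{m^{4/p-1}}\ge C_0.$$
Theorem 9 now gives $V\ge c\Lambda$. ∎

**Proof of the lower bound in Theorem 3.** Use Lemma 7(b). Since $d^2\le n\le T^{1/4}$,
$$X=\frac{T}{2500n^2d^2}\ge\frac{T^{1/4}}{2500}.$$
If $d^2$ exceeds a sufficiently large absolute constant, then so does $T^{1/4}$. In that case $X\ge\max\{C_0,T^{1/8}\}$, and Theorem 9 applies. Otherwise, Lemma 5A suffices. ∎

**Implicit updates.** Take any run of a scheduled algorithm, and present its implicit version with the admissible losses
$$\hat f_s(x)=g_s\cdot x+q(x-x_{s+1}).$$
The last term is non-negative and vanishes at $x_{s+1}$. By induction, the implicit algorithm plays the same points. Its regret is at least
$$\sum_{s\le T}\Big(g_s\cdot(x_s-w)-\tfrac12\|x_{s+1}-w\|^2\Big)\ge P_T(w)-2.$$
Its worst-case regret is thus at least $V-2$. Together with Lemma 5A, this gives both lower bounds with a smaller constant.

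### 3.3 Proofs of the Lemmas

**Proof of Lemma 6.** Put $M=tr^2\ge200\Gamma$. By calmness, some round $\tau\in(t,2t]$ has $\|x_\tau-u\|\le r$. We keep the rounds before $\tau$, which determine $x_\tau$ and $h_t$, and consider other continuations of the run.

Fix $z$ with $\|z\|=2r$, and let $w=u+z$. We will find a point $y$ such that
$$\|y-w\|\le r\qquad\text{and}\qquad\mathcal B_{1:t}(y,x_\tau)\le2000M.\tag{3}$$

*Step 1: a continuation has little regret against $w$.* Let $L(x)=\sum_{s<\tau}g_s\cdot(x_s-x)$. For either sign,
$$\tfrac12\sum_{s<\tau}\|x_s-(u\pm z)\|^2\le\sum_{s<\tau}\big(\|x_s-u\|^2+4r^2\big)\le9M.$$
By (1), $L(u-z)\le10M$. By calmness, $L(u)\ge-M$. Since $L$ is affine, $L(w)=2L(u)-L(u-z)\ge-12M$. Hence $P_{\tau-1}(w)\ge-21M$.

Write $b_s=\|x_s-w\|$, and note that $b_\tau\le3r$ and $b_s\le3/2$. By (1), every continuation satisfies
$$\sum_{s=\tau}^j\Big(g_s\cdot(x_s-w)-\tfrac12b_s^2\Big)\le22M\qquad(\tau\le j\le T).\tag{4}$$

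*Step 2: steering the learner to $w$.* Continue as follows until the first round $k\ge\tau$ with $b_k\le r$.

Against an adaptive algorithm, use $g_s=(x_s-w)^*$. Then $g_s\cdot(x_s-w)=b_s$.

Against a scheduled algorithm, compute the implicit step
$$x'=\arg\min_{x\in\mathcal F}\ \|x-w\|+\mathcal B_{1:s}(x,x_s).$$
The optimality condition provides a subgradient $g_s$ of $\|\cdot-w\|$ at $x'$ for which $x'$ also minimizes $g_s\cdot x+\mathcal B_{1:s}(x,x_s)$ over $\mathcal F$. This is the observation in Theorem 3B of McMahan (2010). Present this $g_s$, so that $x_{s+1}=x'$. Comparing $x'$ with $x_s$ in the two minimization problems gives, respectively,
$$b_{s+1}\le b_s\qquad\text{and}\qquad g_s\cdot(x_s-w)\ge g_s\cdot(x_{s+1}-w)=b_{s+1}.$$

In both cases $\|g_s\|_*\le1$, and the left side of (4) is at least
$$\sum_{s=\tau}^j\big(b_s-\tfrac12b_s^2\big)-b_\tau\ge\tfrac14\sum_{s=\tau}^jb_s-M.$$
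So the sum of the $b_s$ stays at most $92M$ while the steering continues. Each term exceeds $r$, so steering lasts at most $92M/r=92tr<2t$ rounds. Therefore $k\le T$, and
$$\sum_{s=\tau}^{k-1}b_s\le92M,\qquad k-\tau\le\frac{92M}r.\tag{5}$$
Set $y=x_k$.

*Step 3: bounding the divergence.* In the scheduled case, $b_s\le3r$ throughout, so all the points are interior. Lemma 5B with comparator $y$ gives
$$\mathcal B_{1:t}(y,x_\tau)\le\sum_{s=\tau}^{k-1}g_s\cdot(x_s-y)\le\sum_{s=\tau}^{k-1}(b_s+r)\le184M.$$

In the adaptive case, $h_s$ is a multiple of $h_t$. For $s\ge\tau$, the optimality condition can be written as
$$\nabla h_t(x_{s+1})=\nabla h_t(x_s)-\lambda_sg_s-\nu_s.$$
Here $\lambda_s=\sigma_{1:t}/\sigma_{1:s}\in(0,1]$, and $\nu_s$ lies in the normal cone of $\mathcal F$ at $x_{s+1}$. The three-point identity for Bregman divergences yields
$$\mathcal B_{1:t}(x_\tau,x_{s+1})-\mathcal B_{1:t}(x_\tau,x_s)\le-(\lambda_sg_s+\nu_s)\cdot(x_{s+1}-x_\tau).$$
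The left sides sum to $\mathcal B_{1:t}(x_\tau,y)\ge0$. Hence
$$\sum_{s=\tau}^{k-1}\nu_s\cdot(x_{s+1}-x_\tau)\le2(k-\tau).$$
We have $\nu_s\cdot x_{s+1}=\|\nu_s\|_*$ and $\|x_\tau\|\le\frac12$, so $\sum_s\|\nu_s\|_*\le4(k-\tau)$. Using (5) and $\|y-x_\tau\|\le4r$,
$$\mathcal B_{1:t}(y,x_\tau)\le\|\nabla h_t(y)-\nabla h_t(x_\tau)\|_*\,\|y-x_\tau\|\le5(k-\tau)\cdot4r\le1840M.$$
This proves (3) in both cases.

*Step 4: from reachable points to a ball.* The set
$$\mathcal C=\{y:\mathcal B_{1:t}(y,x_\tau)\le2000M\}$$
is closed and convex, and it does not depend on $z$. Given $\ell$ with $\|\ell\|_*=1$, choose $z$ with $\ell\cdot z=\|z\|=2r$. By (3), some $y\in\mathcal C$ has $\ell\cdot(y-u)\ge r$. The separation theorem therefore gives $u+r\mathcal F\subset\mathcal C$. Since $\mathcal B_{1:t}(\cdot,x_\tau)$ is non-negative and equals $h_t$ minus an affine function, the lemma follows. ∎

**Proof of Lemma 7.** Let $b=r/5$, so that $\rho\le b$.

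*(a)* We use a local form of the random-sign argument behind Rademacher type. Let $u$ be uniform on $[-b,b]^N\times\{0\}^{n-N}$, so $\|u\|\le1/250$. Put $a=\rho N^{-1/p}\le b$. For independent uniform signs $\varepsilon_i$ and the standard basis vectors $e_i$, let
$$v=a\sum_{i\le N}\varepsilon_ie_i,\qquad v^{(i)}=a\sum_{j<i}\varepsilon_je_j.$$
Then $\|v\|=\rho$. Adding one coordinate at a time gives
$$\mathbb E\,\Delta_vh(u)=2\,\mathbb E\big[h(u+v)-h(u)\big]=\sum_{i\le N}\mathbb E\,\Delta_{ae_i}h\big(u+v^{(i)}\big).\tag{6}$$

Fix $i$, and condition on everything except $u_i$. Let $\varphi(s)$ be the value of $h$ at $u+v^{(i)}$ with its $i$th coordinate replaced by $s$. For $|s|\le3b$, that point is within $\rho+4b\le r$ of $u$, whatever the value of $u_i$. Convexity therefore gives, for every $u_i$,
$$\varphi'(2b)-\varphi'(-2b)\le\frac{2\,\mathrm{osc}_h(u,r)}b.$$
Also $\Delta_a\varphi(s)=\int(a-|s-y|)_+\,d\varphi'(y)$. Integrating over $s$ gives
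$$\frac1{2b}\int_{-b}^b\Delta_a\varphi(s)\,ds\le\frac{a^2}{2b}\big(\varphi'(2b)-\varphi'(-2b)\big).$$
Each term on the right of (6) is thus at most $(a/b)^2\,\mathbb E\,\mathrm{osc}_h(u,r)$. Finally, $Na^2/b^2=25\rho^2/(d^2r^2)$.

*(b)* Let $u$ be uniform on $\Omega=\frac14\mathcal F$. Both sides of the claim are continuous under locally uniform convergence of $h$. After mollifying, we may therefore assume that $h$ is $C^2$. Define the positive semidefinite form
$$Q(v)=\frac1{\mathrm{vol}(\Omega)}\int_{(1/4+b)\mathcal F}v^\top\nabla^2h(y)\,v\,dy.$$
Taylor's formula states that
$$\Delta_vh(y)=\int_{-1}^1(1-|\lambda|)\,v^\top\nabla^2h(y+\lambda v)\,v\,d\lambda.$$
For $\|v\|\le b$, integrating this identity over $y$ shows that
$$\mathbb E\,\Delta_vh(u)\le Q(v)\le\frac1{\mathrm{vol}(\Omega)}\int_{(1/4+2b)\mathcal F}\Delta_vh(y)\,dy.$$
In the last integral, substitute $y=(1+8b)u'$ with $u'\in\Omega$. The Jacobian is $(1+8b)^n\le2$. The points $y$ and $y\pm v$ lie within $3b$ of $u'$, so $\Delta_vh(y)\le2\,\mathrm{osc}_h(u',r)$. It follows that
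$$\max_{\|v\|=1}Q(v)\le\frac4{b^2}\,\mathbb E\,\mathrm{osc}_h(u,r).$$
By the definition of $d_{\rm BM}$, the minimum of $Q$ on the unit sphere is at most $d^{-2}$ times its maximum. Scale a minimizing direction to norm $\rho$, and use $4/b^2=100/r^2$. ∎

**Proof of Lemma 8.** Let the window begin at round $j$, and suppose the conclusion is false. Then some deterministic round $k$ in the second half of the window has $\mathbb E\,Y_k\le1/(400W)$.

Consider the event that the run is calm and
$$\sum_{s\in\text{window}}Y_s\le\frac1{32},\qquad Y_k\le\frac1{32W},\qquad\Big|\sum_{s=j}^{k-1}Z_s\Big|\le1.$$
By the inequalities of Markov and Chebyshev, it fails with probability at most
$$0.02+0.08+0.08+0.0025<\tfrac3{16}.$$
The sum $S=\sum_{s=j}^{k-1}\xi_s$ has at least $W$ terms and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $|S|\ge\sqrt W/2$ with probability at least $3/16$. Fix a run on which all these conditions hold. Its points $x_j,\dots,x_k$ are interior.

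Since $Y_k\le\rho^2/16$, we have $\|x_k-u\|\le\rho/4$ and $D_k\le\min\{\rho^2,\rho/4\}$. A point of the line nearest to $x_k$ is therefore $u+\lambda_0v$ with $|\lambda_0|\le\frac12$. The function
$$\varphi(\lambda)=\mathcal B_{1:t}(u+\lambda v,x_k)$$
is convex and non-negative. Conditions (ii) and (i) give, respectively,
$$\varphi(\lambda_0)\le1,\qquad\varphi(1)+\varphi(-1)\le2\varphi(0)+1.$$
By symmetry, suppose $\lambda_0\ge0$. Convexity gives
$$\varphi(0)\le\frac{\varphi(\lambda_0)+\lambda_0\varphi(-1)}{1+\lambda_0}\le1+\tfrac13\varphi(-1).$$
Hence $\varphi(1)+\frac13\varphi(-1)\le3$, and so $\varphi(\pm1)\le9$.

Apply Lemma 5B with $w=u+v$ and with $w=u-v$. Its left side is non-negative, and $\mathcal B_{1:k}\le\mathcal B_{1:t}$. Thus
$$\Big|\sum_{s=j}^{k-1}g_s\cdot v\Big|\le\sum_{s=j}^{k-1}(Y_s+Z_s)+9<11.$$
On the other hand, $\gamma_s\cdot v=0$ and $v^*\cdot v=\rho$. By the Cauchy–Schwarz inequality,
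$$\Big|\sum_{s=j}^{k-1}g_s\cdot v\Big|\ge\rho|S|-\rho\sum_{s=j}^{k-1}\|x_s-u\|\ge\frac{\rho\sqrt W}2-\rho\sqrt{\frac{2W}{32}}=\frac{\rho\sqrt W}4\ge12.5.$$
This is a contradiction. ∎

## 4 A Lower Bound for Origin-Centered Regularization

Dual averaging computes its next point from $g_{1:t}$ alone. Low regret keeps this sum small, which bounds the total curvature of the regularizer. A flat interval then exists even in one dimension.

**Proof of the lower bound in Theorem 4.** Let $\Gamma$ be the worst-case regret. Lemma 5A gives $\Gamma\ge1/48$. We may assume $T\ge C\Gamma$ for a large absolute constant $C$, since otherwise the claim is immediate.

Consider the two sequences with constant loss $\frac12(x-w)^2$, for $w=\pm\frac12$. On each,
$$\sum_{s\le T}(x_s-w)^2\le2\Gamma,\qquad|g_{1:t}|\le\sqrt{2\Gamma T}\quad\text{for all }t\le T.$$
On each sequence, at most $32\Gamma$ rounds have $|x_s-w|>\frac14$. So some $t\in[T/2,T-1]$ has $|x_{t+1}-w|\le\frac14$ on both. These two points are interior, and thus satisfy $h_t'(x_{t+1})=-g_{1:t}$. Since $h_t'$ is increasing,
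$$h_t'(1/4)-h_t'(-1/4)\le H,\qquad\text{where }H=\sqrt{8\Gamma T}.$$

Let $\ell=\lceil\sqrt{20H}\rceil\ge3$, and split $[-\frac14,\frac14]$ into $\ell$ equal intervals. On one of them, $I$, the derivative $h_t'$ increases by at most $H/\ell\le\ell/20$. The same holds for $h_s'$ whenever $s\le t$, because $h_t-h_s$ is convex.

Let $u$ be the midpoint of $I$, and use the losses
$$f_s(x)=\tfrac12(x-u)^2+\xi_sx$$
with independent uniform signs $\xi_s$. The expected regret against $u$ is $\frac12\sum_s\mathbb E(x_s-u)^2$.

We claim that every window of $2\ell^2$ rounds within $\{1,\dots,t\}$ has $\sum\mathbb E(x_s-u)^2\ge1/500$. Suppose a window beginning at round $j$ violates this. Choose $k$ in its second half with $\mathbb E(x_k-u)^2\le1/(500\ell^2)$. By Markov's inequality, with probability at least $1-216/500>\frac12$,
$$\sum_{s\in\text{window}}(x_s-u)^2\le\frac1{200}\qquad\text{and}\qquad x_k\in I.$$
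On this event, $-g_{1:k-1}$ lies in the fixed interval $h_{k-1}'(I)$, whose length is at most $\ell/20$. Also $|\sum_{s=j}^{k-1}(x_s-u)|\le\ell/10$. Hence $\sum_{s=j}^{k-1}\xi_s$ lies in an interval of length $\ell/4$ determined by the rounds before $j$.

That interval contains at most $\ell/8+1$ possible values of the sum. Each has probability at most $(k-j)^{-1/2}\le1/\ell$. The event therefore has probability at most $\frac18+\frac13<\frac12$, a contradiction.

There are at least $cT/H$ disjoint windows, because $T/H=\sqrt{T/(8\Gamma)}$ is large. Thus $\Gamma\ge c\sqrt{T/\Gamma}$, which gives $\Gamma\ge cT^{1/3}$. ∎

## 5 Regret Analysis

This section proves the matching upper bounds. Suppose an algorithm chooses $x_{t+1}$ to minimize $F_t(x)=g_{1:t}\cdot x+\psi_{1:t}(x)$ over $\mathcal F$. Assume that each $\psi_t$ is differentiable and convex, and that $\psi_{1:t}$ is $\kappa_t$-strongly convex on $\mathcal F$. Since $x_t$ minimizes $F_{t-1}$,
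$$F_t(x_t)-F_t(x_{t+1})\le\frac{\|g_t+\nabla\psi_t(x_t)\|_*^2}{2\kappa_t}.$$
The telescoping argument of the Strong FTRL Lemma (McMahan, 2010, Lemma 9) gives
$$\sum_t\big(g_t\cdot x_t+\psi_t(x_t)\big)\le F_T(w)+\sum_t\big(F_t(x_t)-F_t(x_{t+1})\big).$$
Using the strong convexity of the losses, we obtain
$$\mathrm{Regret}(w)\le\sum_{t=1}^T\left(\psi_t(w)-\psi_t(x_t)-\frac\mu2\|w-x_t\|^2+\frac{\|g_t+\nabla\psi_t(x_t)\|_*^2}{2\kappa_t}\right).\tag{7}$$

Mirror descent also satisfies (7), with $\psi_t$ equal to the Bregman divergence of $R_t$ based at $x_t$. This follows by summing the usual one-step bound
$$g_t\cdot(x_t-w)\le\mathcal B_{1:t}(w,x_t)-\mathcal B_{1:t}(w,x_{t+1})+\frac{\|g_t\|_*^2}{2\kappa_t}.$$

**Proof of the upper bounds in Theorems 3 and 4.** For FTRL-Proximal, $\psi_t(x)=\mu q(x-x_t)$. The first three terms in (7) cancel, $\nabla\psi_t(x_t)=0$, and $\kappa_t=\mu^2t$. Each summand is at most $18/(\mu^2t)$.

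For mirror descent, take $R_t(x)=\frac\mu2|x|^2$, where $|x|\le\|x\|\le d_{\rm BM}|x|$. The first three terms have a non-positive sum, and $\kappa_t=\mu t/d_{\rm BM}^2$. Each summand is at most $18d_{\rm BM}^2/(\mu t)$.

For dual averaging, $\psi_t=t^{-1/3}q$ is $t^{-1/3}$-Lipschitz on $\mathcal F$. The first three terms therefore sum to at most $t^{-2/3}/(2\mu)$. We may take $\kappa_t=\mu t^{2/3}$, so each summand is at most $25t^{-2/3}/\mu$.

Summing over $t$ proves all three bounds. ∎

**Proof of the upper bound in Theorem 2.** Let $\Phi(x)=\|x\|_p^p$. For $x\in\mathcal F$, Hölder's inequality gives
$$\|v\|_p^2\le\|x\|_p^{2-p}\sum_i|x_i|^{p-2}v_i^2\le\sum_i|x_i|^{p-2}v_i^2.$$
Integrating the second derivative along segments shows that $\Phi$ is $p(p-1)$-strongly convex on $\mathcal F$. In particular, it is $\mu$-strongly convex.

The scalar inequality $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$ bounds its Bregman divergence:
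$$\mathcal B_\Phi(w,x)\le\Delta_{w-x}\Phi(x)\le2\|w-x\|_p^p.$$

Let $\beta=(2-p)/(4-p)$ and $t_0=m^{4/p-1}$, so that $t_0^\beta=m^{2/p-1}$. Use the schedule
$$R_t(x)=\begin{cases}t^{-\beta}\,\Phi(x),&t\le t_0,\\[2pt] \frac\mu2\|x\|_2^2,&t>t_0.\end{cases}$$

For $t\le t_0$, we may take $\kappa_t=\mu t^{1-\beta}$. Moreover,
$$\sup_{s\ge0}\Big(2t^{-\beta}s^p-\frac\mu2s^2\Big)=O_p\big(t^{-2\beta/(2-p)}\big)=O_p(t^{\beta-1}).$$
These rounds contribute $O_p(t_0^\beta)$ to (7).

Rounds with $t>t_0$ occur only when $m=n$. In that case $t_0^{-\beta}\|x\|_p^2\le\|x\|_2^2\le\|x\|_p^2$. On these rounds the first three terms of (7) have a non-positive sum. Every $R_s$ is $\mu t_0^{-\beta}$-strongly convex, so we may take $\kappa_t=\mu t\,t_0^{-\beta}$. These rounds contribute $O_p(t_0^\beta\log(eT/t_0))$. The total is $O_p(\Lambda)$. ∎

## 6 Conclusions and Open Questions

The equivalence between FTRL-Proximal and standard mirror descent cannot be extended to general norms, even if one asks only for regret of the same order. The dependence on past points in McMahan's general equivalence theorem can save a polynomial factor in regret. It follows that the universality of mirror descent for Lipschitz losses does not extend to strongly convex losses. Over long horizons, the gap is governed by the distance of the norm from a Euclidean one.

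Some dependence on the history is enough to escape the lower bound. FTRL-Proximal uses all past points, while the algorithm of Cutkosky and Orabona (2018) uses their running average. Our adaptive lower bound shows that a scalar, non-increasing learning rate is not enough. We do not know whether data-dependent diagonal or full-matrix quadratic regularizers can achieve dimension-free polylogarithmic regret in $\ell_p$.

Our proofs also use the convexity of each increment $R_t$, as assumed in the framework of McMahan (2010). They therefore do not cover learning rates that sometimes increase. It remains open whether such rates can improve the exponent $(2-p)/(4-p)$.
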